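\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\def\BlackBox{\hspace*{\fill}\vrule width 4pt height 4pt depth 0pt}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{algorithm}{Algorithm}

\begin{document}
\title{Lower bounds for Chubanov's projective algorithm\\ for positive-definite feasibility problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lower bounds for a projective algorithm}
\institute{}
\maketitle

\begin{abstract}
We determine the worst-case number of iterations of Chubanov's projective algorithm over products of positive semidefinite cones of total rank $n$, started at the center of the spectraplex and run with the minimum-eigenvector rule. For large $n$ and $\delta$ below a fixed negative power of $n$, we construct problems that have a unit-trace solution with all eigenvalues at least $\delta$ and require $\Omega(n^3\log(1/\delta))$ iterations. This matches the known upper bound. We also show that tuning the scaling threshold, within the range below a small absolute constant, saves at most a polylogarithmic factor as $\delta\to0$. If such a threshold is at least $(\ln n)^6/n$, there is a linear feasibility problem with $\delta=n^{-5}$ on which the algorithm never finds a solution.
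\end{abstract}

\section{Introduction}

This paper shows that the iteration bound of the projective algorithm of Chubanov \cite{chubanov2025} is attained. The algorithm looks for a positive definite element of a subspace. It applies von Neumann's method \cite{dantzig1992} to a point $y$ of the spectraplex until the projection of $y$ on the subspace has norm at most $\eps=\ln(4/3)/n$, and then scales the subspace by $e+y$. If some unit-trace solution has all eigenvalues at least $\delta$, there are $O(n\log(1/\delta))$ scalings, with $O(n^2)$ iterations between consecutive ones.

The algorithm belongs to the family that began with Chubanov's method for linear problems \cite{chubanov2015} and was extended to symmetric cones by Pe\~na and Soheili \cite{pena2017}, Louren\c{c}o et al.\ \cite{lourenco2019}, and Kanoh and Yoshise \cite{kanoh}. For a single semidefinite cone, \cite{lourenco2019} has the same total of $O(n^3\log(1/\delta))$ iterations. There are two reasons to hope that the algorithm of \cite{chubanov2025} does better. First, it keeps $y$ unchanged after a scaling, so earlier work might not have to be repeated. Second, the threshold $\eps$ is dictated by a determinant estimate, and a larger value might work for the points $y$ that the algorithm actually produces.

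We examine both possibilities for the minimum-eigenvector rule proposed in \cite{chubanov2025}, with the center as the starting point, for large $n$ and small $\eps$. For $\delta\le(\eps/n)^{202}$, Theorem \ref{main} gives feasible problems that take
\[\Omega(\min\{n,1/\eps\}\,\eps^{-2}\log(1/\delta))\]
iterations. Theorem \ref{cycle} shows that for $\eps\ge(\ln n)^6/n$ the algorithm can fail on a feasible problem.

To our knowledge, no lower bound for this algorithm has been published. The closest earlier work concerns a single run of the Frank--Wolfe or von Neumann method without scaling, whose slow zigzagging goes back to Canon and Cullum \cite{canon1968} and Wolfe \cite{wolfe1970}. Our starting point is the example with the points $(1,0)$ and $(0,\pm1)$ in Pe\~na, Rodr\'{\i}guez and Soheili \cite{pena2016}. We replace two of its three coordinates by a $2\times2$ matrix. An off-diagonal entry of $y$ then makes every scaling undo a constant fraction of the progress of the zigzag, and the scaling also restores that entry. Worst-case examples for other polynomial algorithms were given by Powell \cite{powell1993} for Karmarkar's projective method and by Deza et al.\ \cite{deza2008} for path-following methods. Like the latter, our second example uses repeated redundant constraints.

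Our bounds concern this algorithm and not the difficulty of the problems. For instance, a smoothed basic procedure needs fewer, but more expensive, iterations \cite{lourenco2019,pena2017}.

\section{The projective algorithm}

Let $K=\mathbb S^{n_1}_+\times\dots\times\mathbb S^{n_l}_+$ and $n=\sum_s n_s$. We use the trace inner product. Let $e$ be the tuple of identity matrices, $\Delta=\{x\in K:\tr x=1\}$, and $L_a(x)=a^{1/2}xa^{1/2}$, computed componentwise. The problem is to find a point of a given subspace $V$ in the interior of $K$. We call it \emph{$\delta$-feasible} if some $x\in V\cap\Delta$ has all eigenvalues at least $\delta>0$. Throughout, $P$ is the orthogonal projection on the current $V$, and $z=Py$.

\begin{algorithm}\label{alg}
\end{algorithm}
\begin{algorithmic}
\STATE{{\bf Input:} A subspace $V$ and a threshold $\eps>0$.}
\STATE{$y:=e/n$}
\WHILE{the least eigenvalue $\lambda$ of $z=Py$ is nonpositive}
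\STATE{$u:=vv^T$, where $v$ is a unit eigenvector for $\lambda$ of one component of $z$}
\STATE{$\alpha:=(\|Pu\|^2-\lambda)/\|z-Pu\|^2$ and $y:=\alpha y+(1-\alpha)u$ \quad(\emph{step})}
\IF{$\|Py\|\le\eps$}
\STATE{$V:=L_{e+y}(V)$ \quad(\emph{scaling})}
\ENDIF
\ENDWHILE
\STATE{Return the preimage of $z$ under the scalings.}
\end{algorithmic}

This is Algorithm 1 of \cite{chubanov2025}, with the scaling defined in Section 2 and the choice of $u$ proposed in Section 5 of that paper. Arithmetic is exact, and ties are broken arbitrarily. We have omitted the counter which reports infeasibility after $n\log_{3/2}(1/(n\delta))$ scalings, and comment on it after each theorem.

A \emph{phase} consists of the iterations that follow one scaling, up to the next. Its \emph{end} is the moment just before that next scaling. Every phase has $O(\eps^{-2})$ iterations \cite{chubanov2025}.

We always assume that $n\ge n_0$ and $\eps\le\eps_0$ for suitable absolute constants, which we do not optimize. The constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\Omega$ and $\Theta$ denote positive quantities. The symbols $o(\cdot)$ and $\sim$ refer to $\eps_0\to0$ and $n_0\to\infty$, uniformly in all other quantities.

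\begin{lemma}\label{basic}
On a feasible problem, each step has $0<\alpha<1$ and
\[\alpha\le\frac{\|Pu\|^2+|\lambda|}{\|z\|^2},\qquad 1-\alpha\le\frac{\|z\|^2+|\lambda|}{\|Pu\|^2}.\]
It replaces $z$ by the shortest vector $z^+$ of the segment $[z,Pu]$, and $\ip{u}{z^+}=\|z^+\|^2$. A scaling multiplies the trace of any $x\in V\cap K$ by at most $1+\eps$ and does not decrease the least eigenvalue of any component of $x$.
\end{lemma}
{\bf Proof.} A solution has a positive inner product with every point of $\Delta$, so $z$ and $Pu$ are nonzero. Since $\ip{z}{Pu}=\lambda$, we have $\|z-Pu\|^2=\|z\|^2+\|Pu\|^2+2|\lambda|$ and $z^+\perp z-Pu$. This gives the claims on the step. For a scaling, $\tr L_{e+y}(x)=\tr x+\ip{z}{x}$, and $x_s\succeq cI$ implies $L_{e+y}(x)_s\succeq c(I+y_s)$. \BlackBox

\section{Scaling of a two-dimensional subspace}

A \emph{cell} is a subspace of $\mathbb S^2\times\mathbb R$ spanned by
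\[X=(ff^T,\beta),\qquad D=(dd^T,-1),\]
where $f,d\in\mathbb R^2$ are linearly independent, $\|f\|=1$ and $\beta>0$. Write $d=\gamma f+\ell g$, where $g\perp f$ is a unit vector and $\ell>0$, and put $h=1-\|d\|^2$.

Suppose that a cell is a direct factor of $V$, and let $(Y,q)$ be the corresponding part of $y$. Define
\[\rho=f^TYf,\quad \mu=f^TYg,\quad r=g^TYg,\quad p=d^TYd,\quad E=\ip{y}{D}=p-q.\]
The corresponding part of $z$ is $aX+tD=(aff^T+tdd^T,\ \beta a-t)$, where
\begin{equation}\label{normal}
(1+\beta^2)a+(\gamma^2-\beta)t=\rho+\beta q,\qquad
(\gamma^2-\beta)a+(1+\|d\|^4)t=E.
\end{equation}

\begin{lemma}\label{scaling}
A scaling maps a cell to a cell. With primes denoting the new values,
\[\rho'=\rho+\frac{\mu^2}{1+\rho},\qquad
\mu'=\frac{\mu\sqrt{\det(I+Y)}}{1+\rho},\qquad
\gamma'=\frac{(1+\rho)\gamma+\ell\mu}{\sqrt{(1+\rho)(1+q)}},\]
\[\beta'=\beta\,\frac{1+q}{1+\rho},\qquad h'=\frac{h-E}{1+q},\qquad
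E'=\frac{(1+p+q)E+\|Yd\|^2-p^2}{1+q}.\]
\end{lemma}
{\bf Proof.} Let $U=(I+Y)^{1/2}$. Normalizing the images of $X$ and $D$ gives the stated $\beta'$ and
\[f'=\frac{Uf}{\sqrt{1+\rho}},\qquad d'=\frac{Ud}{\sqrt{1+q}},\qquad g'=\sqrt{\frac{\det(I+Y)}{1+\rho}}\;U^{-1}g.\]
The pair $(Y,q)$ does not change. The formulas follow from $UYU=Y+Y^2$, $UYU^{-1}=Y$ and $\|Yf\|^2=\rho^2+\mu^2$. \BlackBox

During a zigzag we will have $\|z\|\sim\rho$. If $\mu=0$, as it is for diagonal matrices, a scaling leaves $\rho$ unchanged. If $\mu^2$ is comparable to $\rho$, a scaling increases $\rho$ by a constant factor, and the zigzag has to be repeated.

We also need a solution in each cell. If $\beta\le1/2$ and $\|d\|^2\le2$, then the point $x^*=X+\frac\beta2D=(ff^T+\frac\beta2dd^T,\frac\beta2)$ satisfies
\begin{equation}\label{solution}
\tr x^*\le2,\qquad \det x^*=\beta^2\ell^2/4,\qquad \lambda_{\min}(x^*)\ge\beta\ell^2/4.
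\end{equation}

\section{Lower bound}

Let $0<\eta\le(\eps/n)^{100}$ and $N=\lfloor\min\{n/3,\,1/(100\eps)\}\rfloor$. We take
\[K=(\mathbb S^2_+\times\mathbb R_+)^N\times\mathbb R_+^{n-3N}.\]
The subspace $V$ is the product of $\mathbb R^{n-3N}$ and $N$ copies of the cell with
\[f=f_0=(1,0)^T,\qquad d=d_0=(\eps,\sqrt\eta)^T,\qquad \beta=\eta.\]
By (\ref{solution}), this problem is $\eta^2/(4n)$-feasible.

The \emph{entry} into a cell is the first step whose $u$ lies in its two components. Before that, the cell is \emph{untouched}. On the untouched cells and on the $n-3N$ free coordinates, $y$ equals $\omega e$ for a common $\omega\in(0,1/n]$. Hence scalings do not change untouched cells, and the free coordinates of $z$ are positive.

In an untouched cell, (\ref{normal}) gives $a\sim\omega$ and $t\sim-\omega$. The scalar entry of $z$ is positive. The matrix entry has trace $\sim\omega$ and determinant $at\eta$, so it has one negative eigenvalue, which is $\sim-\omega\eta$. By the first row of the eigenvalue equation, the eigenvector is $(\phi,1)^T$ with $\phi\sim\eps\sqrt\eta$. Let $v$ and $w$ be the normalizations of $(\phi,1)^T$ and $(1,-\phi)^T$. Then
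\begin{equation}\label{entry}
\ip{f_0}{v}\sim\eps\sqrt\eta,\quad \ip{f_0}{w}\sim1,\quad \ip{d_0}{v}\sim\sqrt\eta,\quad \ip{d_0}{w}\sim\eps.
\end{equation}
In particular, $\|Pu\|\sim\eta$ at an entry.

An entry is \emph{clean} if it has $\alpha\le2\eta$ and leaves $y$ with total trace at most $\eta^{3/2}$ on the cells entered earlier. After a clean entry, $\omega\le2\eta/n$. As long as all further steps are made in the same cell, the weights outside it only decrease. Therefore,
\begin{equation}\label{outside}
\text{outside the cell,}\quad \|z\|\le\tr y\le2\eta\quad\text{and}\quad\lambda_{\min}(z)\ge-\eta^{3/2}.
\end{equation}

A clean entry is followed by short phases, which build up the entry $\mu$.

\begin{lemma}\label{short}
After a clean entry, the algorithm stays in the cell and reaches the start of a phase at which, for some $\tau\in[1.98/\eps,\,2.98/\eps]$,
\[\rho\sim\frac{\eps^2\tau}2,\qquad \gamma\sim2\mu\sim\eps\sqrt\tau,\qquad h\sim\frac1\tau,\qquad E\sim\frac1{4\tau},\qquad \beta\sim\eta\tau.\]
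\end{lemma}
{\bf Proof.} The entry gives $\|z\|\le\|Pu\|\le\eps$, so a scaling follows. As long as the later steps choose the scalar coordinate, $Y=\theta vv^T+\omega ww^T$ for some $\theta$. Let $G$, $W$ and $Q$ be the products of $1+\theta$, $1+\omega$ and $1+q$ over the scalings since the entry. Put $\tau=\eta G$ and $U=\sqrt G\,vv^T+\sqrt W\,ww^T$. Then
\[f=Uf_0/\|Uf_0\|,\qquad d=Ud_0/\sqrt Q,\qquad \beta=\eta Q/\|Uf_0\|^2.\]
Just before the first scaling, $\theta\ge1-2\eta$, $p\sim\eta$ and $q=\omega$, so $0\le E\le2\eta$.

We show by induction that each later phase with $\tau\le1.98/\eps$ consists of one step, at the scalar coordinate, and ends with
\begin{equation}\label{hyp}
\theta\ge0.4,\qquad Q\le2(1+\tau),\qquad |E|\le\eps^{3/2}\tau/(1+\tau).
\end{equation}
Consider a phase such that this holds for all earlier ones. Each scaling has multiplied $\tau$ by a factor in $[1.4,2]$. Thus $\eta\le\tau\le4/\eps$, there have been $O(\log(1/\eta))$ scalings, and $W\sim1$. By Lemma \ref{scaling}, a scaling changes $Qh$ by $-QE$. Summing a geometric series gives $Qh=1+O(\sqrt\eps)$. Hence $Q=Qh+\|Ud_0\|^2\sim1+\tau$, and (\ref{entry}) yields
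\begin{equation}\label{profile}
\begin{gathered}
\ip fv\sim\eps\sqrt\tau,\quad \ip fw\sim1,\quad \ip dv\sim\sqrt{\tfrac{\tau}{1+\tau}},\quad \ip dw\sim\tfrac{\eps}{\sqrt{1+\tau}},\\
\gamma\sim\eps\sqrt{1+\tau},\qquad h\sim\tfrac1{1+\tau},\qquad \beta\sim\eta(1+\tau).
\end{gathered}
\end{equation}
These relations also hold before the first scaling.

By the Cauchy--Schwarz inequality, $p^2\le(1-h)\|Yd\|^2$. With $c=\ip dv^2$ we get
\begin{equation}\label{kick}
\theta^2ch\le\|Yd\|^2-p^2\le\theta^2c(1-c)+\omega^2.
\end{equation}
Apply (\ref{hyp}), (\ref{kick}) and Lemma \ref{scaling} at the preceding scaling. They show that the present phase starts with $E=\Omega(\tau/(1+\tau)^2)=\Omega(\min\{\tau,\eps\})$. On the other hand,
\[\rho+\beta=O(\eps^2\tau+\eta)=O(E),\qquad \gamma^2+\beta=O(\eps).\]
So (\ref{normal}) gives $t=\Theta(E)=\Omega(\eta)$ and $-O(\eps)t\le a\le O(t)$. The scalar entry of $z$ is $\sim-t$, whereas the eigenvalues of the matrix entry are at least $\min\{a,0\}$. By (\ref{outside}), the scalar coordinate is chosen.

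Since $\ip yD>0>\ip uD$, some point of $[y,u]$ is orthogonal to $D$. Its inner product with $X$ is at most $\rho+\beta$. By Lemma \ref{basic}, after the step we have $\|z\|=O(\eps^2\tau+\eta)$ and $t=\beta a-\|z\|^2$. Then (\ref{normal}) gives
\[|E|=O\big(\|z\|(\gamma^2+\beta+\|z\|)\big)=O\big((\eps^2\tau+\eta)\,\eps^2(1+\tau)\big)=O\big(\eps^2\tau/(1+\tau)\big).\]
From $\theta+q=1-O(\eta)$ and $q=p-E=\theta\tau/(1+\tau)+o(1)$ we obtain
\[\theta=\frac{1+\tau}{1+2\tau}+o(1),\qquad \|z\|=\rho+o(\eps)=\frac{\eps^2\tau}{2}+o(\eps).\]
If $\tau\le1.98/\eps$, the phase therefore ends here and (\ref{hyp}) holds. This completes the induction.

The last of these phases ends with $\theta\sim q\sim1/2$. The next one thus has $1.98/\eps<\tau\le2.98/\eps$. Both bounds in (\ref{kick}) are $\sim h/4$ at the last scaling, which gives the claim on $E$. The other claims follow from (\ref{profile}), since $g=\ip fw v-\ip fv w$ and so $\mu=(\theta-\omega)\ip fv\ip fw$. \BlackBox

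The next lemma describes one zigzag.

\begin{lemma}\label{zigzag}
Suppose that (\ref{outside}) holds and a phase starts with
\[0.9\eps\le\rho\le2\eps,\quad |\gamma|\le4\sqrt\eps,\quad |h|\le\eps,\quad \beta\le2\eps^2,\quad \eps/1000\le E\le3\eps.\]
Let $\sigma=\min\{1,\eps/\rho\}$. Then the phase stays in the cell and leads to a scaling. The values at its end are
\[\bar\rho=\sigma\rho+O(\eps^2),\qquad \bar\mu=\sigma\mu+O(\eps^{3/2}),\qquad \bar E=O(\eps^2).\]
If $\rho\ge1.1\eps$, the phase has $\Omega(\eps^{-2})$ iterations.
\end{lemma}
{\bf Proof.} The matrix of (\ref{normal}) is $\operatorname{diag}(1,2)+O(\eps)$. Initially $a\sim\rho$ and $t\sim E/2$. Steps do not increase $\|z\|$, so $\|z\|=O(\eps)$ throughout the phase. We claim that every step is made in the cell and results in
\begin{equation}\label{after}
|t|=\|z\|^2+O(\eps^3).
\end{equation}
By (\ref{normal}), this implies $E=O(\eps^2)$, and that both $a$ and $\|z\|$ are within $O(\eps^2)$ of the current value of $f^TYf$. If the phase continues, then $\|z\|>\eps$. In proving the claim we may therefore assume that, before the step, $a\ge\eps/2$ and $|t|\ge\eps^2/2$, and that $t=O(\eps^2)$ unless the step is the first one.

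If $t>0$, the matrix entry of $z$ is positive definite and the scalar entry is $\sim-t$. The scalar is chosen. Lemma \ref{basic} gives $\beta a-t=\|z\|^2$ after the step, and (\ref{after}) follows.

If $t<0$, the step is not the first one and the scalar entry is positive. The least eigenvalue $\lambda$ of $aff^T+tdd^T$ lies between $t\|d\|^2$ and $t\ell^2$. So $\lambda\sim t$, and its eigenvector $\tilde v$ is chosen. The eigenvalue equation gives
\[(a-\lambda)\ip f{\tilde v}=-t\gamma\ip d{\tilde v}.\]
Thus $\ip f{\tilde v}=O(\eps^{3/2})$ and $\ip d{\tilde v}^2=1+O(\eps)$. After the step, $a\ip f{\tilde v}^2+t\ip d{\tilde v}^2=\|z\|^2$, and (\ref{after}) follows again.

In both cases $\|Pu\|\ge|\ip uD|/\|D\|\ge1/2$. By Lemma \ref{basic}, $1-\alpha$ is $O(\eps)$ in the first step and $O(\eps^2)$ in the others. Let $\pi$ be the product of the $\alpha$'s so far. By the bound on $\ip f{\tilde v}$,
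\[f^TYf=\pi\rho+O(\eps^3),\qquad f^TYg=\pi\mu+O(\eps^{3/2}).\]
Hence $\|z\|=\pi\rho+O(\eps^2)$ after each step, and the phase ends with $\pi=\sigma+O(\eps)$. If $\rho\ge1.1\eps$, then $\sum(1-\alpha)\ge1-\pi\ge1/12$, which takes $\Omega(\eps^{-2})$ steps. \BlackBox

\begin{lemma}\label{long}
After a clean entry, the algorithm stays in the cell at least until $\eps^2<\beta\le2\eps^2$ and $\ell\sim\|d\|\sim1$. This takes $\Omega(\log(1/\eta))$ phases with $\Omega(\eps^{-2})$ iterations each.
\end{lemma}
{\bf Proof.} We maintain the following conditions at the ends of phases:
\begin{equation}\label{inv}
\begin{gathered}
0.98\eps\le\rho\le1.01\eps,\qquad \mu\ge\sqrt{\eps/5},\qquad 1.9\mu\le\gamma\le4\sqrt\eps,\\
|E|\le\eps^{7/4},\qquad -\eps^{3/2}\le h\le\eps,\qquad (h\ge\eps/4\ \text{ or }\ \gamma\ge2.2\mu).
\end{gathered}
\end{equation}
Lemma \ref{zigzag} applies to the phase reached in Lemma \ref{short}. That phase ends with $\mu^2\ge\eps/3$, $\gamma\ge(2-o(1))\mu$ and $h\ge\eps/3$, and satisfies (\ref{inv}).

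Assume (\ref{inv}) and $\beta\le\eps^2$. Then $\ell=1+O(\eps)$ and $p=r+O(\eps)$. Since $p-q=E$ and $\rho+r+q=1-O(\eta)$, each of $p,q,r$ is $1/2+O(\eps)$. In particular, $\mu^2\le\rho r\le0.51\eps$. Lemma \ref{scaling} gives
\[\rho'\sim\rho+\mu^2\in[1.18\eps,1.52\eps],\qquad \mu'\sim\sqrt{3/2}\,\mu,\qquad \gamma'\sim\frac{\gamma+\mu}{\sqrt{3/2}}\le3.9\sqrt\eps,\]
together with $\beta'\sim3\beta/2$ and $-\eps^{3/2}\le h'\le\eps$.

To estimate $E'$, put $d^\perp=\ell f-\gamma g$. Then $(1-h)\|Yd\|^2=p^2+\ip{d^\perp}{Yd}^2$ and
\[\ip{d^\perp}{Yd}=\gamma\ell(\rho-r)+(\ell^2-\gamma^2)\mu=\mu-\gamma/2+O(\eps^{3/2}).\]
It follows that
\[E'=\tfrac23\big(h/4+(\gamma/2-\mu)^2\big)+o(\eps).\]
By (\ref{inv}), and in particular its last condition, this lies in $[\eps/1000,3\eps]$.

So Lemma \ref{zigzag} applies to the next phase, which has $\Omega(\eps^{-2})$ iterations. It ends with $\bar\rho\sim\eps$, $\bar\mu>0$ and
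\[\bar\mu^2\sim\frac{3\mu^2\eps^2}{2(\rho+\mu^2)^2}\ge\frac{0.3\,\eps}{1.21^2}>0.204\eps,\qquad
\frac{\gamma'}{\bar\mu}\sim\frac{\gamma+\mu}{1.5\mu}\cdot\frac{\rho+\mu^2}{\eps}>2.28.\]
Here we used that $s/(\rho+s)^2$ increases for $0\le s\le\rho$. Thus (\ref{inv}) holds again.

Finally, $\beta$ starts below $3\eta/\eps$ and is multiplied by $3/2+o(1)$ in each phase. It first exceeds $\eps^2$ after $\Omega(\log(1/\eta))$ phases. \BlackBox

\begin{theorem}\label{main}
Let $n\ge n_0$, $\eps\le\eps_0$ and $0<\delta\le(\eps/n)^{202}$. There is a $\delta$-feasible problem of total rank $n$, with all $n_s\le2$, on which Algorithm \ref{alg} goes through $\Omega(\min\{n,1/\eps\}\log(1/\delta))$ phases with $\Omega(\eps^{-2})$ iterations each. In particular, for $\eps=\ln(4/3)/n$ and such $\delta$, the worst-case number of iterations is $\Theta(n^3\log(1/\delta))$.
\end{theorem}
{\bf Proof.} Take the above problem with $\eta=2\sqrt{n\delta}$. Then $\eta\le(\eps/n)^{100}$ and $\log(1/\eta)=\Theta(\log(1/\delta))$.

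Initially $\|z\|^2\ge(2/3-o(1))/n$. The first step is an entry with $|\lambda|\sim\eta/n$ and $\|Pu\|\sim\eta$. So it has $\alpha\le2\eta$ and is clean. From then on, $y$ has trace at least $1-n\omega\ge1/2$ on the cells that have been entered.

We bound the number $k$ of scalings by the determinant argument of \cite{chubanov2025}, restricted to the cells. The tuple of the $N$ points (\ref{solution}) initially has determinant $(\eta^3/4)^N$ and trace at most $2N$. Each scaling multiplies its determinant by at least $3/2$. Lemma \ref{basic} and the arithmetic--geometric mean inequality give
\[(3/2)^k(\eta^3/4)^N\le(1+\eps)^{3Nk}\le\exp(0.03k),\]
so $k\le9N\ln(1/\eta)$. Hence the algorithm terminates. It cannot do so while a cell is untouched, so it enters every cell.

Consider a later entry, and assume that all earlier ones were clean. By Lemmas \ref{basic} and \ref{long} and by (\ref{solution}), each cell entered earlier contains a point with least eigenvalue at least $\eps^2/5$ and trace at most $2(1+\eps)^k\le2\eta^{-0.09}$. Let $x\in V$ be the sum of these points. Before the entry,
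\[\|z\|\ge\frac{\ip yx}{\|x\|}\ge\frac{\eps^2\eta^{0.09}}{20N}\ge\eta^{1/5}.\]
Also $|\lambda|\sim\omega\eta\le\eta^2$. By Lemma \ref{basic}, $\alpha=O(\eta^{8/5})\le\eta^{3/2}$, so this entry is clean too.

Lemma \ref{long} thus applies to all $N$ cells, and the phases it provides for different cells are distinct. The upper bound for $\eps=\ln(4/3)/n$ is that of \cite{chubanov2025}. \BlackBox

Since $9N\ln(1/\eta)<n\log_{3/2}(1/(n\delta))$, the counter of \cite{chubanov2025} does not interrupt this run.

\medskip
{\em Remark.} The example embeds in a single cone $\mathbb S^n_+$ as block-diagonal matrices, with each entry outside the blocks either free or fixed to zero. The run is the same, provided that the eigenvector is taken within one block when blocks tie. The number $m$ of equations can then be anything from $n$ to $n(n-1)/2$. For $\eps=\ln(4/3)/n$, an implementation that applies $P$ through a dense $m\times n(n+1)/2$ matrix therefore takes $\Omega(mn^5\log(1/\delta))$ operations. This term appears in the bound of \cite{lourenco2019}. It is absent from the estimate in \cite{chubanov2025}, which lists the cost of forming $P$ but not that of applying it. Avoiding the term requires a faster way to apply $P$, because the iteration count cannot be lowered.

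\section{Larger thresholds}

Now let $(\ln n)^6/n\le\eps\le\eps_0$ and $K=\mathbb R^n_+$. We construct a long cycle of inequalities such that repairing one violates exactly the next. Each repair puts a small weight on a coordinate in which the solutions are already large. Over one turn of the cycle, these weights undo the repairs.

Put
\[b=\lceil2\log_2(1/\eps)\rceil+1,\qquad k=6b+3,\qquad \kappa=k^{-3},\qquad M=k\lceil k^4/\eps\rceil.\]
Then $M=o(n)$ and $M\le\eps^{-1.1}$. Let $F=\mathbb Z_3\times\{0,\dots,2b\}$, a set of $k$ elements. For $i\in\mathbb Z_M$ define
\[j(i)=\big(i-1,\ \lfloor i/3\rfloor\bmod(2b+1)\big)\in F.\]
Any $k$ consecutive values of $j(i)$ run through $F$.

Choose distinct $b$-element sets $C_i\subset\{1,\dots,2b\}$ such that $C_i$ contains the second coordinate of $j(i+1)$, unless that coordinate is $0$. This is possible because $\binom{2b-1}{b-1}\ge2^{b-1}\ge M$. Let $\bar C_i$ be the complement of $C_i$ in $\{1,\dots,2b\}$, and set
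\[T_i=\{(i,0)\}\cup(\{i\}\times C_i)\cup(\{i-1\}\times\bar C_{i-1})\subset F.\]
As the $C_i$ are distinct and of equal size, $T_i\cap T_{i'}=\emptyset$ exactly when $i'=i\pm1$. Moreover, $T_i$ contains $j(i+1)$, but neither $j(i)$ nor $j(i-1)$.

Let $a_i\in\mathbb R^F$ have the entry $1$ at $(i,0)$, $k^{-1}$ on the rest of $T_i$, $-\kappa$ at $j(i)$, and $k^{-5}$ elsewhere. A superscript $+$ now denotes the positive part of a vector. Put $R=10^5$.

\begin{lemma}\label{signs}
Let $S$ be a positive diagonal matrix whose entries are within a factor $R$ of each other. The cosine of the angle between $S^{-1}a_i^+$ and $S^{-1}a_{i'}$ is at most $-k^{-6}$ if $i'=i+1$, and at least $k^{-6}$ otherwise.
\end{lemma}
{\bf Proof.} We may assume that the diagonal entries of $S^{-1}$ lie in $[1/R,1]$, so both vectors have norm at most $2$. For $i'=i+1$, their inner product is at most $5k^{-5}-R^{-2}k^{-4}$. For $i'=i-1$, it is at least $R^{-2}k^{-5}-k^{-8}$. In the other cases $T_i$ meets $T_{i'}$, and it is at least $R^{-2}k^{-2}-k^{-3}$. The claim follows because $k$ is large. \BlackBox

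We index the $n$ variables by $F$, by $\mathbb Z_M$, and by $n-k-M$ \emph{padding} indices. For $j\in F$, let $a_j$ be the unit vector $\mathbf e_j$. For a padding index $\nu$, let $a_\nu=a_*$, where $a_*=a_0^++\eps^{0.3}\mathbf e_{j(0)}$. Define
\[V=\{(s_\nu\ip{a_\nu}{\xi})_\nu:\ \xi\in\mathbb R^F\},\]
where initially $s_\nu$ is $1$ on $F$, $n^{-4}$ on $\mathbb Z_M$, and $n^{-2/3}$ on the padding. The all-ones vector $\xi$ gives a solution with entries in $[n^{-4},1]$, so the problem is $n^{-5}$-feasible.

A scaling multiplies $s_\nu$ by $1+y_\nu$. Put $S=\operatorname{diag}(s_j)_{j\in F}$ and $c_\nu=s_\nu S^{-1}a_\nu$, so that $c_j=\mathbf e_j$ for $j\in F$. With
\[\hat z=\sum_\nu y_\nu c_\nu,\qquad \Gamma=\sum_\nu c_\nu c_\nu^T\succeq I,\qquad \xi=\Gamma^{-1}\hat z,\]
we have $z_\nu=\ip{c_\nu}{\xi}$ and $\|z\|^2=\ip{\hat z}{\xi}$. A step at the coordinate $\nu$ has $\|Pu\|\le\|c_\nu\|$.

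Call a state \emph{bounded} if the $s_j$, $j\in F$, are within a factor $R$ of each other, $\|c_i\|\le3\eps$ on $\mathbb Z_M$, and $\|c_\nu\|\le3Rn^{-2/3}$ on the padding. If these bounds hold up to constant factors, then $\|c_\nu\|=O(\eps^{2/3})$ for $\nu\notin F$ and $\|\Gamma-I\|=O(\eps^{1/3})$. Hence
\begin{equation}\label{near}
\|\xi-\hat z\|=O(\eps^{1/3})\|\hat z\|,\qquad \|z\|\sim\|\hat z\|.
\end{equation}
Call a state \emph{ready for $i$} if
\begin{itemize}
\item[(a)] $\xi>0$, and the angle between $\xi$ and $c_{i-1}^+$ is at most $\eps^{1/4}$;
\item[(b)] $\|c_i\|\le\eps^3$, $\ \|c_i\|\ln(1/\|c_i\|)\le\eps^{1.9}\|z\|$, and $\sqrt\eps\,\|c_\nu\|\le\|z\|$ for all $\nu\notin F$.
\end{itemize}

\begin{lemma}\label{visit}
From a bounded state that is ready for $i$, the algorithm makes one step at $i$ and then steps at $j=j(i)$, until an iteration has no scaling. We call this a \emph{visit} to $i$. After the visit, (a) holds for $i+1$, $\|z\|>\eps$ and $\|c_i\|\le2.1\eps$. The visit adds between $0.9\kappa\eps s_{(i,0)}$ and $2.1\kappa\eps s_{(i,0)}$ to $s_j$, and multiplies each $s_\nu$, $\nu\ne i,j$, by $1+O(\eps^{1.9})$.
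\end{lemma}
{\bf Proof.} Let $\Lambda=\|c_i\|\sim s_i/s_{(i,0)}$, and let $-B=-\kappa s_i/s_j$ be the negative entry of $c_i$. Then $B=\Theta(\kappa\Lambda)$, so $\eps^{1/3}\Lambda=o(B)$ and $B=o(\Lambda)$. A superscript $0$ marks values at the start of the visit.

By (a) and Lemma \ref{signs}, $z_i$ is the only nonpositive coordinate of $z^0$. Since $\xi^0>0$, we have $|z_i^0|\le B^0\xi^0_j\le B^0\|z^0\|$. Let $\alpha$ be the coefficient of the first step. Lemma \ref{basic} and (b) give
\[\alpha\|z^0\|\le(1+o(1))B^0,\qquad (\alpha+B^0)\ln(1/\Lambda^0)=O(\eps^{1.9}).\]
After this step $\|z\|\le\Lambda^0\le\eps$, so a scaling follows. As long as the later steps are made at $j$, we can write
\[\hat z=y_ic_i+\psi\,\mathbf e_j+W.\]
Here $\psi$ is the part of $y_j$ added during the visit. The vector $W$ is the contribution of what remains of the old weights $y^0_\nu$, $\nu\ne i$, whose sum is at most $\alpha$.

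We show by induction that $\psi\le\Lambda\le2\eps$ at each scaling, and that the next step is made at $j$. Suppose that the inequalities have held so far. Then $y_i\ge1-\alpha-\psi=1-O(\eps)$, and each scaling has multiplied $s_i$, $\Lambda$ and $B$ by $2-O(\eps)$. There have thus been $O(\ln(1/\Lambda^0))$ scalings. Together they have multiplied $s_j$ by $1+O(\eps)$, and each $s_\nu$, $\nu\ne i,j$, by $1+O(\eps^{1.9})$. By (b), each $c_\nu$ with $\nu\ne i$ has moved by $o(\|z^0\|)$. It follows that
\[W=\alpha\xi^0+o(B^0),\qquad \|W\|\le(1+o(1))B^0.\]

Before the first scaling, this gives $\hat z_j\le o(B)$. After any step at $j$, Lemma \ref{basic} gives $\xi_j=\|z\|^2=O(\Lambda^2)$, so $\hat z_j=O(\eps^{1/3}\Lambda)=o(B)$ by (\ref{near}). A scaling nearly doubles $B$, and so leaves $\hat z_j\le-(1/2-o(1))B$. The other entries of $\hat z$ are at least $-o(B)$, and $z_\nu=O(\eps^{2/3}\Lambda)$ for $\nu\notin F$. Hence $j$ is chosen. After this step,
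\[\psi=(1+o(1))B+O(B^0)\le\Lambda,\qquad \xi=c_i^++O(B^0+\eps^{1/3}\Lambda),\qquad \|z\|\sim\Lambda.\]
Another scaling occurs only if $\Lambda\le(1+o(1))\eps$, which completes the induction.

The visit therefore ends with $(1-o(1))\eps\le\Lambda\le(2+o(1))\eps$. As $B^0\le\eps^3$, we then have $\xi=c_i^++O(\eps^{1/3}\Lambda)$. This gives (a) for $i+1$, because $\xi_j=\|z\|^2>0$ and the other entries of $c_i^+$ are $\Omega(k^{-5}\Lambda)$.

Finally, each scaling adds $(1+o(1))s_i$ to $s_i$, and adds
\[y_js_j=(1+o(1))\kappa s_i+O(\alpha+B^0)s_j\]
to $s_j$. In terms of the final values, the total added to $s_j$ is
\[(1+o(1))\kappa s_i+O(\eps^{1.9})s_j\sim\kappa\Lambda s_{(i,0)}.\]
\BlackBox

\begin{theorem}\label{cycle}
Let $n\ge n_0$ and $(\ln n)^6/n\le\eps\le\eps_0$. There is an $n^{-5}$-feasible problem with $K=\mathbb R^n_+$ on which Algorithm \ref{alg} does not terminate.
\end{theorem}
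{\bf Proof.} The initial state is bounded. The padding dominates $\hat z$, and (\ref{near}) gives $\xi=\zeta(a_*+O(k\eps^{1/3}))$ with $\zeta\sim n^{-2/3}$. All entries of $a_*$ are at least $\eps^{0.3}$, so the state is ready for $1$.

We show that the algorithm visits $1,2,\dots$ modulo $M$ forever. Assume that Lemma \ref{visit} has applied to all visits so far, and group them into \emph{rounds} of $k$ visits. In a round, each $s_{(t,l)}$ gains between $0.9\kappa\eps$ and $2.2\kappa\eps$ times the value of $s_{(t+1,0)}$ at the start of the round. So, at the ends of rounds, $s_{(t,l)}$ is within a factor $2.5$ of $s_{(t,0)}$.

Next we compare the three values $s_{(t,0)}$. Let $T=\lceil1/(\kappa\eps)\rceil$ and group the rounds into blocks of $2T$. Let $H=s_{(t,0)}$ be the largest of the three values at the start of a block. During the block, all three stay below $100H$. After $T$ rounds $s_{(t-1,0)}\ge0.9H$, and after $2T$ rounds $s_{(t-2,0)}\ge0.81H$. The three values are thus within a factor $125$ at the ends of blocks, and within $12500$ at all times. Hence all $s_j$, $j\in F$, stay within a factor $R$.

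The sum of the three values grows by a factor of at least $1+0.9\kappa\eps$ per round. The $s_\nu$ on the padding grow only by $1+O(k\eps^{1.9})$ per round, so the bound on their $\|c_\nu\|$ is preserved.

Between two visits to $i$, and before the first one, $s_i$ is multiplied by $1+O(M\eps^{1.9})=1+o(1)$, and $S$ does not decrease. Thus $\|c_i\|\le3\eps$, and the state is bounded. At the first visit to $i$ we have $\|c_i\|\le2n^{-4}\le\eps^3$. Two visits to $i$ are separated by at least $k^4/\eps-2$ complete rounds. These multiply every $s_j$, $j\in F$, by at least $R^{-2}\exp(0.8k)\ge\eps^{-3}$, so $\|c_i\|\le\eps^3$ at the later visits too.

The rest of (b) follows from $\|z\|>\eps$, and (a) is given by Lemma \ref{visit}. So the lemma applies to the next visit. \BlackBox

With the counter of \cite{chubanov2025}, or any other finite limit on the number of scalings, the algorithm would declare this feasible problem infeasible.

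\begin{corollary}
Let $n\ge n_0$, $\eps\le\eps_0$ and $0<\delta\le(\eps/n)^{202}$. On some $\delta$-feasible problem of total rank $n$, Algorithm \ref{alg} performs $\Omega(n^3\log(1/\delta)/(\ln n)^{18})$ iterations without finding a solution.
\end{corollary}
{\bf Proof.} Use Theorem \ref{main} if $\eps<(\ln n)^6/n$, and Theorem \ref{cycle} otherwise. \BlackBox

\section{Summary}

For large $n$ and small $\delta$, the projective algorithm with the central start and the minimum-eigenvector rule takes $\Theta(n^3\log(1/\delta))$ iterations in the worst case. The bounds on the number of phases and on their length are attained on the same feasible problem, with matrices of order at most two. No threshold below a small absolute constant lowers the exponent of $n$. We leave open whether a threshold between $1/n$ and $(\ln n)^6/n$ saves logarithmic factors, and whether the bound of Theorem \ref{main} is attained on the nonnegative orthant.

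\end{document}
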